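# The Cost of Adaptive Splitting in Length-Weighted Binary Segmentation: Familywise Error Bounds for Nonstationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap-assisted robust binary segmentation (BARBS) divides a nominal level $\alpha$ among segments in proportion to their lengths, although the segments are chosen from the data. We study the largest probability, over all mean sequences, that it splits a segment whose mean is constant up to a negligible remainder. The errors are short-range dependent, nondegenerate and admit a Gaussian approximation, and tested segments are longer than a suitable power of the sample size $n$. The probability is then at most $C\alpha\log n+o(1)$. It is at most $C\alpha\sqrt{\log n}+o(1)$ if the long-run variance is piecewise Hölder continuous. Both orders are attained for bootstrap windows of order $n^\omega$, $\omega<1/2$: the first by independent Gaussian errors with two variances, and the second by every error process to which it applies. The least favourable means are bounded, with jumps bounded away from zero and spacings of at least $n^\Theta$, for any $\Theta<1/2$. For these means the error probability tends to one at every fixed nominal level.

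## 1 Introduction

A time series is usually segmented before anything is known about the number or the spacing of its changes. Protection against false positives should therefore not depend on these features. Consider the model
$$X_i=\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^n$ is arbitrary and the errors are centered, dependent and possibly nonstationary. Denote by $r(\beta)$ the number of indices $i$ with $\beta_i\ne\beta_{i+1}$.

Existing guarantees that hold for all means are of three main kinds. Simultaneous methods control the noise on all candidate intervals at once (Dümbgen and Spokoiny, 2001; Frick et al., 2014; Fang et al., 2020; Fryzlewicz, 2024), and so pay for intervals that a given algorithm never visits. Post-selection methods condition on the detection event (Hyun et al., 2021; Jewell et al., 2022); see also Wei et al. (2026) for error control over selected intervals. Hierarchical methods pass a significance level down a tree of hypotheses (Meinshausen, 2008; Ehm et al., 2009). Meinshausen showed that levels proportional to the sizes of the nodes control the familywise error rate, provided the tree does not depend on the responses.

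Cai and Zhou (2026) combine this proportional allocation with binary segmentation (Vostrikova, 1981) and a multiplier bootstrap for nonstationary errors. Their analysis of the resulting procedure, BARBS, covers a constant mean and means whose changes are more than $n^{9/10}$ apart. The terminal segments are then essentially deterministic, and the fixed-tree argument applies. Related guarantees for distributional changes are given by Cai et al. (2026). For a general mean, however, a cut may fall inside a constant stretch, at a position selected by the same noise that enters the next test. To our knowledge, it has not been asked how much of the error budget this selection can consume.

We determine the order of the loss, under Assumptions (A1)–(A3) below. These require short-range dependence, a Gaussian approximation and a polynomial lower limit on the length of tested segments. They require nothing of the mean. A simultaneous bound over all intervals would multiply $\alpha$ by $\log^3n$. We show that the factor is at most of order $\log n$, and at most of order $\sqrt{\log n}$ when the long-run variance is piecewise Hölder continuous. For bootstrap windows $n^\omega$ with $\omega<1/2$, neither order can be lowered. Thus the allocation is not valid for all means, even under i.i.d. Gaussian errors. Moreover, unrestricted nonstationarity squares the worst-case loss, although the bootstrap calibrates each fixed null segment correctly.

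The upper bounds come from a pathwise restriction on the segments that the recursion can reach. It uses the concavity of the CUSUM weight, which also underlies the noiseless analysis of Venkatraman (1992). We combine it with a discretization of Gaussian extremes in the manner of Pickands (1969). The lower bounds use a mean modelled on a Cantor set.

Section 2 describes the procedure and the error criterion. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Preliminary

Write $S_k=\sum_{i\le k}X_i$, $F_k=\sum_{i\le k}\beta_i$ and $v_k=\mathbb E(S_k-F_k)^2$. For an interval $I$ with endpoints $s<e$, put $|I|=e-s$ and
$$D_If(k)=f(k)-\frac{e-k}{|I|}f(s)-\frac{k-s}{|I|}f(e),\qquad w_I(k)=\sqrt{\frac{(k-s)(e-k)}{|I|}}.$$
Thus $D_If$ is the deviation of $f$ from its chord. The constants $c,C>0$ may change from line to line, and never depend on $n$ or $\beta$.

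Following Wu (2005), let $\varepsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$ with i.i.d. innovations $e_i$, where $\mathcal G_i$ may depend on $n$. Let $\delta_{k,q}$ be the maximum over $i$ of the $\mathcal L_q$ change in $\varepsilon_i$ when $e_{i-k}$ is replaced by an independent copy.

### 2.2 The BARBS procedure

Fix a window $m$ and a minimum length $L$. An integer $k$ is *admissible* for the segment $I=(s,e]$ if $s+m<k\le e-m$. Let
$$T_I=\max_{k\text{ admissible}}|D_IS(k)|,\qquad Y_j=\frac{2S_j-S_{j-m}-S_{j+m}}{\sqrt{2m}}.$$
With i.i.d. standard normal multipliers $G_j$, put $S^*_k=\sum_{j=m}^kY_jG_j$ and $I^\circ=(s+m,e-m]$. Let $\mathrm{crit}_I$ be the conditional $(1-\alpha|I|/n)$-quantile, given the data, of
$$(|I|/|I^\circ|)^{1/2}\max_{k\in I^\circ}|D_{I^\circ}S^*(k)|.$$
We work with the exact quantile and ignore Monte Carlo error.

BARBS starts from $(0,n]$ and *splits* $I$ if $T_I>\mathrm{crit}_I$. The cut is an admissible maximizer of the weighted CUSUM $|D_IS|/w_I$, with ties broken arbitrarily. The procedure is repeated on each part of length at least $L$.

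### 2.3 False splits

Call a segment $I$ *null* if
$$\min_{z\in\mathbb R}\sum_{i\in I}|\beta_i-z|\le\sqrt m,\tag{2.1}$$
and define
$$\mathrm{FWER}(\beta)=\mathbb P_\beta(\text{BARBS splits a null segment}).$$

**Remark 1.** An estimated change point typically misses the true one by a few observations. The tolerance in (2.1) ensures that a rejection on the resulting segment still counts as false. Under (A2), the tolerated signal changes $T_I/\sqrt{|I|}$ by at most a negative power of $n$.

## 3 Theoretical results

We impose the following assumptions.

- **(A1)** (Temporal dependence) We have $\max_i\mathbb E\varepsilon_i^4\le C$ and $\delta_{k,4}\le C\chi^k$ for some $\chi\in(0,1)$. Moreover, $\operatorname{Var}(\sum_{i\in I}\varepsilon_i)\ge c|I|$ whenever $|I|\ge C$.
- **(A2)** (Tuning) We have $m\asymp n^\omega$ and $L\asymp n^\lambda$, where $\omega>0$ and $(1+\omega)/2<\lambda<1$. The level $\alpha=\alpha_n<1$ satisfies $\alpha\ge(\log n)^{-b}$ for some fixed $b>0$.
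- **(A3)** (Gaussian approximation) The errors can be coupled with a standard Brownian motion $B$ so that $\max_{k\le n}|S_k-F_k-B(v_k)|=o_p(\sqrt m)$.

Some results also use the next condition.

- **(A4)** (Regular long-run variance) There is a function $\sigma^2$ on $[0,1]$, Hölder continuous on each of finitely many intervals partitioning $[0,1]$, such that $v_k=\sum_{i\le k}\sigma^2(i/n)+O(\sqrt n)$ uniformly in $k$.

Assumption (A1) is the dependence condition of Cai and Zhou (2026), with a linear lower bound on variances. The restriction on $L$ in (A2) makes the bootstrap accurate on every tested null segment. It cannot be accurate on all segments, since the bootstrap statistic vanishes when $|I|=2m+1$. Assumption (A3) is trivial for independent Gaussian errors. For nonstationary errors with $q$ moments, Bonnerjee et al. (2024) give such approximations with error $o_p(n^{1/q})$, which corresponds to the usual requirement $\omega>2/q$. Assumption (A4) covers stationary errors and piecewise locally stationary errors with finitely many breaks.

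**Theorem 3.1.** *Suppose that (A1)–(A3) hold. The following bounds are uniform over $\beta\in\mathbb R^n$, with $r=r(\beta)$.*

*(a) We have*
$$\mathrm{FWER}(\beta)\le C\alpha\{\log(r+1)+(\log\log n)^3\}+o(1).$$

*(b) If (A4) also holds, then*
$$\mathrm{FWER}(\beta)\le C\alpha\{\sqrt{\log(r+1)}+(\log\log n)^3\}+o(1).$$

Since $r<n$, the two bounds are at most $C\alpha\log n+o(1)$ and $C\alpha\sqrt{\log n}+o(1)$. They require no spacing, jump size or boundedness condition. When there is no false split, every split segment contains a change. The number of inclusion-minimal split segments is then a lower bound for $r$.

For the converse, let $\mathcal B_n(\Theta)$ consist of the $\beta\in[-1,1]^n$ whose jumps have size at least $1/2$ and whose constant stretches have length at least $n^\Theta$.

**Theorem 3.2.** *Suppose that (A2) holds with $\omega<1/2$, and let $\Theta<1/2$.*

*(a) For every error process satisfying (A1), (A3) and (A4), there are means $\beta\in\mathcal B_n(\Theta)$ with values in $\{-1,0,1\}$ such that*
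$$\mathrm{FWER}(\beta)\ge1-\exp(-c\alpha\sqrt{\log n})-o(1).$$

*(b) There are independent Gaussian errors with variances in $\{1,2\}$, and means $\beta\in\mathcal B_n(\Theta)$, such that*
$$\mathrm{FWER}(\beta)\ge1-\exp(-c\alpha\log n)-o(1).$$

Lowering $L$ only adds splits, so Theorem 3.2 also holds for the default value $L=2m+1$. It does not contradict the results of Cai and Zhou (2026), whose spacing condition excludes these means. Together, the two theorems identify the levels at which false splits vanish uniformly.

**Corollary 3.1.** *Suppose that (A2) holds with $\omega<1/2$.*

*(a) For any error process satisfying (A1), (A3) and (A4), we have $\sup_\beta\mathrm{FWER}(\beta)\to0$ if and only if $\alpha\sqrt{\log n}\to0$.*

*(b) The same convergence holds for every error process satisfying (A1) and (A3) if and only if $\alpha\log n\to0$.*

We now explain the exponents informally. At local level $e^{-x^2}$, each end of a segment of a given approximate length has about $x^2$ distinguishable positions, and $x^2$ can be of order $\log n$. Two free ends and $\log n$ lengths give the factor $\log^3n$. The geometry of the cuts ties one end of a falsely split segment to a true change. This removes one free end and also the sum over lengths, leaving $x^2$.

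The other end must be an extremum of the partial sums after a line is subtracted. If the variance is locally constant, this requirement has probability of order $1/x$, as in the decomposition of Brownian motion at its maximum (Denisov, 1984). If the variance changes within the segment, a large CUSUM comes with a drift that can meet the requirement at no cost.

## 4 Concluding remark

Under our assumptions, dividing the nominal level by a sufficiently large multiple of $\log n$ makes the length-weighted allocation asymptotically valid for all means. A multiple of $\sqrt{\log n}$ suffices when the long-run variance is regular. Our constants depend on the error process and are not explicit. The error criterion also concerns null segments only, and does not exclude repeated cuts on segments that contain a real change. It remains open whether the uncorrected allocation is valid for spacings between $n^{1/2}$ and $n^{9/10}$.

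## References

Bonnerjee, S., Karmakar, S. and Wu, W. B. (2024). Gaussian approximation for nonstationary time series with optimal rate and explicit construction. *Ann. Statist.* 52.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* 28.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Ehm, W., Kornmeier, J. and Heinrich, S. (2009). Multiple testing via successive subdivision. arXiv:0902.2296.

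Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Fang, X., Li, J. and Siegmund, D. (2020). Segmentation and estimation of change-point models: false positive control and confidence regions. *Ann. Statist.* 48.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.

Hyun, S., Lin, K. Z., G'Sell, M. and Tibshirani, R. J. (2021). Post-selection inference for changepoint detection algorithms with application to copy number variation data. *Biometrics* 77.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *J. R. Stat. Soc. B* 84.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145.

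Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10.

Venkatraman, E. S. (1992). *Consistency results in multiple change-point problems.* PhD thesis, Stanford University.

Vostrikova, L. (1981). Detecting "disorder" in multidimensional random processes. *Soviet Math. Dokl.* 24.

Wei, Z., Bao, Y., Ren, H. and Chen, N. (2026). Interval localization for multiple change-points with error rate control. arXiv:2610.10271.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

## Supplementary Materials

Throughout, $n$ is large and $a=\log n$.

### S.1 Reduction to a Gaussian process

Under (A1) the covariances decay geometrically, so $v_e-v_s=\operatorname{Var}(\sum_{s<i\le e}\varepsilon_i)+O(1)$. Interpolate $v_k$ linearly between points a large bounded distance apart. This gives a function $v$ with $c\le v'\le C$ and $v(k)=v_k+O(1)$. Put
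$$W=B\circ v,\qquad M_I=\sup_I|D_IW|,$$
and let $Q_I(p)$ be the upper $p$-quantile of $M_I$, taken to be zero for $p\ge1$.

**Lemma S.1.** *There are $\tau=o(\sqrt m)$ and an event $\mathcal A$, not depending on $\beta$, such that $\mathbb P(\mathcal A)\to1$ and the following hold on $\mathcal A$.*

*(i) For all $k,t,t'$, we have $|S_k-F_k-W(k)|\le\tau$ and $|W(t)-W(t')|\le C\sqrt{a(1+|t-t'|)}$.*

*(ii) Every null $I$ with $|I|\ge L$ satisfies*
$$Q_I(2\alpha|I|/n)-\sqrt{|I|}/a\le\mathrm{crit}_I\le Q_I(\alpha|I|/(2n))+\sqrt{|I|}/a.$$

*(iii) If $\max_i|\beta_i|\le1$, then $\mathrm{crit}_I^2\le Ca\{|I|+m^2r(\beta)\}$ for every $I$ with $|I|\ge L$.*

*Proof.* Part (i) follows from (A3) and the Brownian modulus of continuity.

Write $Y_j=Y_j^\varepsilon+Y_j^\beta$ for the noise and signal parts. Then $\|Y_j^\varepsilon\|_4\le C$ and
$$\mathbb E(Y_j^\varepsilon)^2=\frac{v_{j+m}-v_{j-m}}{2m}+O(1/m).$$
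The $\mathcal L_2$ dependence coefficients of $(Y_j^\varepsilon)^2$ are $O(m^{-1/2})$ up to lag $2m$ and decay geometrically afterwards, so they sum to $O(\sqrt m)$. Decompose into martingale differences lag by lag and apply Doob's inequality. The maximal centered partial sum of $(Y_j^\varepsilon)^2$ then has $\mathcal L_2$ norm $O(\sqrt{nm})$.

If $I=(s,e]$ is null, Young's inequality gives $\sum_{j\in I^\circ}(Y_j^\beta)^2\le m$. Recall that $\lambda>(1+\omega)/2$. By Markov's inequality and Cauchy–Schwarz, there is $\gamma>0$ such that
$$\max_{k\in I^\circ}\Big|\sum_{s+m<j\le k}Y_j^2-v(k)+v(s)\Big|\le|I|n^{-\gamma}$$
for all null $I$ with $|I|\ge L$. This holds on an event that depends only on the errors and has probability tending to one.

Given the data, $S^*$ is a Brownian motion run with the clock $\sum Y_j^2$. By the modulus of continuity, the bootstrap statistic is within $\sqrt{|I|}/a$ of a copy of $M_I$, except with conditional probability $n^{-2}$. Since $\alpha|I|/n\ge1/n$, part (ii) follows.

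For (iii), note that $|Y_j^\beta|\le\sqrt{2m}$, and that $Y_j^\beta=0$ farther than $m$ from a change. Hence $\sum_{I^\circ}Y_j^2\le C(|I|+m^2r)$, and a Gaussian union bound applies. ∎

We use three standard facts.

1. Let $M$ be the supremum norm of a centered continuous Gaussian process with variances at most $\sigma^2$. Then $y\mapsto\Phi^{-1}\{\mathbb P(M\le y)\}$ is concave (Ehrhard, 1983) and has slope at least $1/\sigma$ (Borell, 1975).
2. Decreasing events of a Gaussian process with nonnegative covariances are positively correlated (Pitt, 1982).
3. For $z>0$,
$$\mathbb P\{B(t)\le z+\theta t\text{ for all }t\le T\}=\Phi\Big(\frac{\theta T+z}{\sqrt T}\Big)-e^{-2z\theta}\,\Phi\Big(\frac{\theta T-z}{\sqrt T}\Big).\tag{S.1}$$
This is at most $Cz(T^{-1/2}+|\theta|)$. It is at least $cz/\sqrt T$ when $z/\sqrt T$ and $|\theta|\sqrt T$ are bounded, and at least $1-e^{-2z\theta}$ when $\theta>0$.

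To a length $N$ we attach
$$p=\alpha N/n=e^{-x^2},\qquad h=N/x^2.\tag{S.2}$$
In all uses below, $x\to\infty$, $x^2\le Ca$ and $h/m\to\infty$. For an interval $K=[u_1,u_2]$ with $|K|\asymp N$, put $y_K=Q_K(p)$ and $\Xi=W(u_2)-W(u_1)$. On $K$ we can write
$$W(k)-W(u_1)=\widetilde W(k)+\Xi\,\frac{v(k)-v(u_1)}{v(u_2)-v(u_1)},\tag{S.3}$$
where $\widetilde W$ is a time-changed Brownian bridge independent of $\Xi$. Call $K$ *regular* if $\sup_K|D_Kv|\le N/a$.

**Lemma S.2.**

*(i) We have $y_K\asymp x\sqrt N$. For $t\ge0$,*
$$\mathbb P(M_K>y_K-t\sqrt h)\le Cpe^{Ct},$$
*and for each fixed $t\ge0$, $\mathbb P(M_K>y_K+t\sqrt h)\ge c_tp$. If $K$ is regular, both bounds also hold for $\sup|\widetilde W|$.*

*(ii) If the endpoints of $I$ are within $3h$ of those of $K$, and $p'\asymp p$, then $|Q_I(p')-y_K|\le C\sqrt h$.*

*(iii) There is $\eta_0>0$ with the following property. Let $\Xi'$ be plus or minus the increment of $W$ over a subinterval of $K$ of length $t$. Suppose that $\operatorname{Cov}\{\Xi',D_KW(k)\}\ge c_*t$ for all $k\in K$ at least $\eta_0N$ from both ends, where $c_*>0$. Then there are $\vartheta_0,c>0$, depending on $c_*$, such that for $y\ge y_K/2$,*
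$$\mathbb P\Big(\sup_KD_KW>y,\ \Xi'\le\vartheta_0t/\sqrt h\Big)\le e^{-ct/h}\,\mathbb P(M_K>y)+p^2.$$

*Proof.* (i) The function $z(y)=\Phi^{-1}\{\mathbb P(M_K\le y\sqrt N)\}$ is concave, with slope at least $c$. We have $z(C)\ge0$, because $\mathbb EM_K\le C\sqrt N$. We have $z(y)\le Cy$, because the variance at the midpoint is at least $cN$. So $z'(y)\asymp1$ and $z(y)\asymp y$ for large $y$. Therefore
$$-\frac{d}{dy}\log\mathbb P(M_K>y\sqrt N)\asymp y\qquad\text{for almost all }y\ge C.\tag{S.4}$$
As $\sqrt h=\sqrt N/x$, integration gives the claims for $M_K$.

Fix $C_1$ so large that $\mathbb P(|\Xi|>C_1x\sqrt N)\le p^2$. Off this event, (S.3) gives $|D_KW-\widetilde W|\le Cx\sqrt N/a\le C\sqrt h$ for regular $K$. Since $\widetilde W$ and $\Xi$ are independent, the bounds transfer to $\widetilde W$.

(ii) By passing through $I\cap K$, we may suppose $K\subset I$. Let $\Omega$ be one plus $h^{-1/2}$ times the sum of the oscillations of $W$ on the two components of $I\setminus K$. It is sub-Gaussian and independent of $(M_K,\Xi)$. Comparing the two chords gives
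$$|M_I-M_K|\le C\sqrt h\,\Omega\qquad\text{when }|\Xi|\le C_1x\sqrt N.\tag{S.5}$$
Part (i) now shows that $\mathbb P(M_I>y_K)\asymp p$. Apply (S.4) to $I$.

(iii) Within $\eta_0N$ of the ends, the variance of $D_KW$ is at most $C\eta_0N$. For small $\eta_0$, the level $y$ is therefore exceeded there with probability at most $p^2$.

Put $d=\vartheta_0t/\sqrt h$. Increase $\Xi'$ by $d$, keeping fixed the part of $W$ that is independent of $\Xi'$. This raises $D_KW$ by at least $cd$ away from the ends. On $\{\Xi'\le d\}$ it divides the density of $\Xi'$ by at most $\exp(C\vartheta_0^2t/h)$. By (S.4), the remaining probability is at most
$$e^{C\vartheta_0^2t/h}\,\mathbb P(M_K>y+cd)\le e^{(C\vartheta_0^2-c\vartheta_0)t/h}\,\mathbb P(M_K>y).$$
Take $\vartheta_0$ small. ∎

### S.2 The geometry of the cuts

Suppose that a segment $A$ is cut at $\hat k$. Let $\zeta$ be the sign of $D_AS(\hat k)$, and let $V=|D_AS(\hat k)|/w_A(\hat k)$. Define the *envelope*
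$$U=\zeta\cdot(\text{chord of }S\text{ over }A)+Vw_A.$$
At all admissible points and at both endpoints of $A$,
$$\zeta S_k\le U(k),\quad\text{with equality at }\hat k\text{ and at the endpoints.}\tag{S.6}$$
The envelope is concave, with $U''=-V/(4w_A^3)$. If $I$ is a descendant of $A$, its endpoints and admissible points are among the points just listed. Hence
$$T_I\le2V\max_Iw_A.\tag{S.7}$$

Partition $(0,n]$ from the left into *blocks*, each as long as possible subject to being null. Let $\mathcal P$ be the set of block endpoints. There are at most $r+1$ blocks. Subsegments of null segments are null, so a null segment meets at most two blocks.

Fix a power of two $N\in[L/2,n]$, with the notation (S.2). The *core* of a segment $(s,e]$ of length in $[N,2N)$ is the largest interval $K=[u_1,u_2]\subset[s,e]$ with endpoints in $h\mathbb Z$. For a core, put
$$\begin{aligned}
\mathrm{out}_1(t)&=W(u_1-t)-W(u_1),&\mathrm{in}_1(t)&=W(u_1+t)-W(u_1),\\
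\mathrm{out}_2(t)&=W(u_2+t)-W(u_2),&\mathrm{in}_2(t)&=W(u_2-t)-W(u_2),
\end{aligned}$$
and $\theta_1=-\theta_2=\Xi/|K|$. Define $\Omega$ as in (S.5), using the intervals $[u_1-h,u_1]$ and $[u_2,u_2+h]$, intersected with $[0,n]$. For a small constant $\eta\le\eta_0$, let
$$j_l=\min\big\{\lfloor\operatorname{dist}(u_l,\mathcal P)/(5h)\rfloor,\ \lfloor\eta x^2\rfloor\big\},\qquad l=1,2.$$

We need three events.

- $\mathcal E_K$ is the event that $\mathcal A$ holds and a null segment with core $K$ is split.
- $\mathcal H_K=\{|\Xi|\le C_1x\sqrt N,\ \Omega\le C_1x\}$. After enlarging $C_1$, we have $\mathbb P(\mathcal H_K^c)\le2p^2$.
- $\mathcal X_K$ is the event that some interval of length $g\ge1$, disjoint from the interior of $K$ and containing $u_1-h$ or $u_2+h$, carries an increment of $W$ of size at least $c_1x\sqrt g$. Here $c_1$ is a small constant.

A union bound over dyadic values of $g$ gives $\mathbb P(\mathcal X_K)\le Cae^{-cx^2}$.

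On $\mathcal E_K$, Lemmas S.1 and S.2 show that the split segment $I$ has $T_I\ge y_K-C\sqrt h\ge cx\sqrt N$. Moreover, by (S.5),
$$M_K>y_K-C\sqrt h\,\Omega\ge y_K/2\qquad\text{on }\mathcal E_K\cap\mathcal H_K.\tag{S.8}$$

**Lemma S.3.** *Let $N\le n/4$. On $(\mathcal E_K\cap\mathcal H_K)\setminus\mathcal X_K$ there are signs $\zeta_1,\zeta_2$ and a side $l^*\in\{1,2\}$ such that, for each $l$ with $j_l\ge2$,*
$$\zeta_l\{\mathrm{out}_l(t)+\theta_lt\}\le C\sqrt h\,\Omega-\frac{ct}{\sqrt h}\mathbf 1\{l=l^*\},\qquad h\le t\le j_lh,\tag{S.9}$$
$$\zeta_l\,\mathrm{in}_l(t)\le4|\mathrm{out}_l(t)|+C\sqrt h\,\Omega,\qquad 2h\le t\le j_lh.\tag{S.10}$$

*Proof.* Let $I=(s,e]$ be the falsely split segment. Consider its last ancestor that has an endpoint outside $(u_1-h,u_2+h)$. A segment shares one endpoint with each child, so exactly one endpoint of this ancestor lies outside. Let $l^*$ be its side.

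We treat $l=1$, the other side being symmetric, and write $j=j_1$. Subtracting a constant from the data, assume that $z=0$ attains the minimum in (2.1). The points within $4jh$ of $s$ lie in one block, and those to the right of $s$ lie in $I$. The optimal constant for that block is therefore $O\{\sqrt m/(jh)\}$. It follows that the increments of $S$ and $W$ on $[u_1-4jh,e]$ agree up to $C\sqrt m$.

Let $A=(s_A,e_A]$ be the last ancestor with $s_A\le u_1-h$. Its cut $s'$ lies in $(u_1-h,s]$. Let $\zeta_1$, $V$ and $U$ belong to this cut, and put $g=s'-s_A\ge m$. The slope $\bar\theta=(S_e-S_{s'})/(e-s')$ satisfies
$$\bar\theta=\theta_1+O(\sqrt h\,\Omega/N),\qquad|\bar\theta|\le Cx/\sqrt N=C/\sqrt h.$$

Suppose that $g\le3jh$, so that $g\le3\eta N$. Then $w_A\le\sqrt{3N}$ on $I$, and (S.7) gives $V\ge cx$. For small $\eta$, (S.6) yields
$$\zeta_1\Big(\frac{S_{s'}-S_{s_A}}{g}-\bar\theta\Big)\ge V\Big(\frac1{\sqrt{2g}}-\frac{\sqrt{3N}}N\Big)\ge\frac{cx}{\sqrt g}.$$
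Decreasing $\eta$ if necessary, we obtain $|W(s')-W(s_A)|\ge cx\sqrt g-C\sqrt m\ge c_1x\sqrt g$. Thus $\mathcal X_K$ occurs, which is excluded.

Hence $g>3jh$, and all integers within $2jh$ of $u_1$ are admissible for $A$. By concavity they satisfy
$$\zeta_1(S_k-S_{s'})\le U'(s')(k-s').\tag{S.11}$$
Apply this at $k=\lfloor u_1-t\rfloor$ and $k=\lfloor u_1+t\rfloor$, and eliminate $U'(s')$. For $t\ge2h$, the second point is at most four times as far from $s'$ as the first. This gives (S.10).

Next, (S.6) at $k=e$ gives $U'(s')\ge\zeta_1\bar\theta$. If $l^*=1$, then $e_A<u_2+h$, so $w_A\le\sqrt{3N}$ on $[s',e]$. In that case $V\ge cx$ by (S.7), and $U''\le-cxN^{-3/2}$ on $(s',e)$. The bound then improves to
$$U'(s')\ge\zeta_1\bar\theta+c/\sqrt h.$$
Substitution in (S.11) at $k=\lfloor u_1-t\rfloor$ gives (S.9). ∎

### S.3 Proof of Theorem 3.1

We may assume $\alpha\le(\log a)^{-3}$, since otherwise the bounds are trivial. Then $x\to\infty$ at every scale.

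**Step 1: long segments.** By (S.8) and Lemma S.2(i),
$$\mathbb P(\mathcal E_K)\le Cp\,\mathbb Ee^{C\Omega}+2p^2\le Cp.$$
There are $O(x^4n/N)$ cores at scale $N$, so this scale contributes at most $C\alpha x^4$. Summing over all scales would give the simultaneous bound $C\alpha\log^3n$.

We use this estimate only when $x^2\le C_2\log a$, where $C_2$ is a large constant. These scales contribute at most $C\alpha(\log a)^3$. At the remaining scales, $N/n\le a^{b-C_2}$ and $\mathbb P(\mathcal X_K)\le e^{-cx^2}$.

For any event $\mathcal O$ determined by the increments of $W$ outside $K$, conditioning and Cauchy–Schwarz give
$$\mathbb P(\mathcal E_K\cap\mathcal H_K\cap\mathcal O)\le Cp\,\mathbb E(e^{C\Omega}\mathbf 1_{\mathcal O})\le Cp\,\mathbb P(\mathcal O)^{1/2}.\tag{S.12}$$
So we may assume the conclusions of Lemma S.3, at a cost of $Cpe^{-cx^2}$ per core.

**Step 2: general variances.** We claim that
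$$\mathbb P(\mathcal E_K)\le Cpe^{-cj},\qquad j=\min(j_1,j_2).\tag{S.13}$$
Assume $j\ge2$ and put $t=jh$. For a small constant $\epsilon$, let
$$\mathcal O=\{|\mathrm{out}_1(t)|+|\mathrm{out}_2(t)|+\sqrt h\,\Omega>\epsilon j\sqrt h\}.$$
This event has probability at most $Ce^{-cj}$ and is handled by (S.12).

Off $\mathcal O$ we must have $\zeta_1\ne\zeta_2$. Otherwise, adding the two inequalities (S.9) cancels the slopes and gives $c\le C\epsilon$.

Hence some $\zeta_l$ equals the sign of $D_KW$ at its largest absolute value. By (S.8) and (S.10),
$$\sup_K\zeta_lD_KW>y_K-C\sqrt h\,\Omega,\qquad\zeta_l\,\mathrm{in}_l(t)\le C\epsilon t/\sqrt h.$$
For $k\ge u_1+t$ we have
$$\operatorname{Cov}\{\mathrm{in}_1(t),D_KW(k)\}=\operatorname{Var}\{\mathrm{in}_1(t)\}\,\frac{u_2-k}{|K|},$$
and symmetrically for $\mathrm{in}_2$. Since $t\le\eta_0N$, Lemma S.2(iii) applies to $\pm W$ when $\epsilon$ is small. Condition on $\Omega$ and sum over the four choices of side and sign. This proves (S.13).

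**Step 3: regular cores.** Let $K$ be regular and put $\xi=|\Xi|/\sqrt N$. Inequality (S.8) implies $\sup|\widetilde W|>y_K-C\sqrt h\,\Omega$. Condition on $\Xi$ and on the increments that define $\Omega$. Then $\widetilde W$ and the two processes $\mathrm{out}_l(t)-\mathrm{out}_l(h)$, $t\ge h$, are independent.

Suppose $l^*=2$, and note that $|\theta_l|\le C\xi/\sqrt{j_lh}$. We have three conditional bounds.

- The requirement on $\widetilde W$ has probability at most $Cpe^{C\Omega}$.
- By (S.1), inequality (S.9) for $l=1$ has probability at most $C\Omega(1+\xi)(1+j_1)^{-1/2}$.
- Inequality (S.9) for $l=2$ and $t=j_2h$ has probability at most $C\exp(-c\sqrt{j_2}+C\xi+C\Omega)$. This is Chernoff's bound with parameter $(j_2h)^{-1/2}$.

The last two bounds are trivial when the corresponding index is below 2. Multiplying, integrating, and adding the case $l^*=1$ gives
$$\mathbb P(\mathcal E_K)\le Cp\Big\{\frac{e^{-c\sqrt{j_2}}}{\sqrt{1+j_1}}+\frac{e^{-c\sqrt{j_1}}}{\sqrt{1+j_2}}+e^{-cx^2}\Big\}.\tag{S.14}$$

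Under (A4), and for large $C_2$, every irregular core contains a break of $\sigma^2(\cdot/n)$. There are $O(x^4)$ such cores per scale. They contribute at most $Cpx^4\le C\alpha x^4e^{-x}$.

**Step 4: summation.** A null segment at scale $N$ meets a block $J$ with $|J|\ge N/2$, and lies within $J$ and its two neighbours. For a given $J$, the distances defining $j_1,j_2$ are therefore measured to one of at most four points. So each value of an index below $\lfloor\eta x^2\rfloor$ is taken by a bounded number of grid points.

Once one end of the core is fixed, the other has $O(x^2)$ positions. Over these positions, $(1+j)^{-1/2}$ sums to $O(x)$. Terms whose exponentially weighted index equals $\lfloor\eta x^2\rfloor$ contribute at most $C\alpha x^4e^{-cx}$ at scale $N$.

Put $\kappa=2$ in case (a) and $\kappa=1$ in case (b). By (S.13) and (S.14), scale $N$ contributes at most
$$Cpx^\kappa\,\#\{J:|J|\ge N/2\}+C\alpha x^4e^{-cx}.$$
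The values of $x^2$ form an arithmetic progression, so the second terms sum to $O(\alpha)$. By Jensen's inequality, the first terms sum to at most
$$C\alpha\sum_J\frac{|J|}n\Big(1+\log\frac n{\alpha|J|}\Big)^{\kappa/2}\le C\alpha\Big(1+\log\frac{r+1}\alpha\Big)^{\kappa/2}.$$
Add Step 1 and $\mathbb P(\mathcal A^c)$, and use $\log(1/\alpha)\le b\log a$. ∎

### S.4 Proof of Theorem 3.2

**The mean.** Fix $\epsilon>0$ with $1-2\epsilon>\max(2\omega,2\Theta,\lambda)$, and let $G=\lfloor\epsilon\log_2n\rfloor$. Take $\vartheta=0$ in case (a), and let $\vartheta\in(0,1]$ be a small constant in case (b).

The *cell* of generation zero is $(0,n]$. A cell of generation $g<G$ and length $N_g$ consists of the following seven pieces, from left to right.

| Piece | Length | Mean |
|---|---|---|
| cell of generation $g+1$ | $N_{g+1}$ | defined recursively |
| short ramp | $H$ | $-1$ |
| long ramp | $3H$ | $+1$ |
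| plateau $J$ | $\ell$ | $\beta_J=H'/\ell$ |
| long ramp | $3H+H'$ | $-1$ |
| short ramp | $H$ | $+1$ |
| cell of generation $g+1$ | $N_{g+1}$ | defined recursively |

Here $H=\lfloor a^{3/2}\sqrt{N_g}\rfloor$ and $H'=\lfloor\vartheta\sqrt{N_g}\rfloor$. The length $\ell=N_g/a+O(1)$ is chosen so that $N_{g+1}$ is an integer. The mean vanishes on cells of generation $G$.

Since $N_{g+1}=\frac12N_g\{1-O(1/a)\}$, we have $N_g\asymp n2^{-g}$. Hence $\beta\in\mathcal B_n(\Theta)$, and
$$H\gg m,\qquad\ell\gg L,\qquad m^2r(\beta)\ll N_G.$$
The function $F$ vanishes at the ends of each cell. Within a cell, $|F|$ is at most $Ca^{3/2}$ times the square root of the distance to the nearer end. The plateaus of generations $g\ge G/2$ have total length of order $n$.

In case (b), the error variance is 2 on the first two thirds of each plateau and 1 elsewhere.

**Lemma S.4.** *There are $\rho=o(\sqrt m)$ and a constant $C_3$ such that the following holds on $\mathcal A$. For every plateau $J$, BARBS makes a cut $s$ within $\rho$ of $J$ that satisfies*
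$$S_s\ge S_k-C_3|k-s|/\sqrt\ell\qquad\text{for all }k\in J.\tag{S.15}$$
*If $s$ lies in the first two thirds of $J$, then BARBS tests a null segment $(s,e]$, with $e$ within $\rho$ of the right end of $J$.*

*Proof.* Put $\rho=C(a+\tau)$. Say that a segment *matches* a cell if their endpoints differ by at most $\rho$. We show by induction that each cell is matched by a tested segment.

We first record how a cut $\hat k$ is located at an admissible corner $k_0$ of $F$. Suppose that $\zeta F-U$ decreases at rate at least $1/3$ as one moves from $k_0$ to $\hat k$. Then (S.6) and Lemma S.1(i) give
$$\tfrac13|\hat k-k_0|\le C\sqrt{a|\hat k-k_0|}+2\tau,\qquad\text{so that }|\hat k-k_0|\le\rho.\tag{S.16}$$

Each segment $I$ to be cut in (i)–(iii) below has length between $\ell/4$ and $2N_g$, and has $T_I\ge H/2$. Its critical value is $O(\sqrt{aN_g})=o(H)$ by Lemma S.1(iii), so it is split. The noise changes its weighted CUSUM by $O(\sqrt a)$.

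*(i) A segment matching a cell of generation $g$.* The weighted CUSUM equals $\{4+o(1)\}a^{3/2}$ on the plateau. On the ramps it is $\{2+o(1)\}|F|/\sqrt{N_g}+O(\sqrt a)$.

On the plateaus and ramps of a generation $g'>g$, we have
$$|F|\le\{2+o(1)\}a^{3/2}\sqrt{N_{g'}},\qquad w_I^2\ge\{3/8-o(1)\}N_{g'}.$$
The weighted CUSUM there is at most $3.3a^{3/2}$. The cut $s$ therefore has positive sign and lies within $o(H)$ of $J$.

In this region the envelope satisfies
$$|U'|\le C\sqrt{a/N_g}+Ca^{3/2}\ell N_g^{-3/2}\le C_3/\sqrt\ell.$$
This gives (S.15), and (S.16) places $s$ within $\rho$ of $J$.

*(ii) The segment from $s$ to either end of the cell.* Let $k_0$ be the corner between its long and short ramps. Put $d=|k_0-s|$, so that $3H-\rho\le d\le2\ell$. The plateau, the smaller cell and the noise contribute $O(a^{3/2})$ to the weighted CUSUM.

The two ramps contribute $\{3+o(1)\}H/\sqrt d\ge a^2$ at $k_0$. Their contribution is smaller by a fixed factor at all points whose distance from $k_0$ exceeds a fixed multiple of $H$. Thus the cut is at $k_0+o(H)$ and has negative sign.

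In that region $|U'|\le3H/(2d)+o(1)\le1/2+o(1)$, while $F$ has slopes $-1$ and $+1$. By (S.16), the cut is within $\rho$ of $k_0$.

*(iii) The two resulting segments.* One consists of a short ramp and a smaller cell. The other consists of a long ramp and part of the plateau; we consider it only if that part has length at least $\ell/3$.

In either case, let $H^*$ be the length of the ramp. At distance $z$ from the end at which the ramp lies, the ramp contributes $\{1+o(1)\}\sqrt z$ for $z\le H^*$. It contributes at most $\{1+o(1)\}H^*/\sqrt z$ afterwards. Everything else contributes $O(a^{3/2})$.

So the cut is within $o(H)$ of the inner end of the ramp. There $\zeta U'$ is half the slope of the ramp, up to $o(1)$, while the slope of $F$ beyond the ramp is $o(1)$. Hence (S.16) applies again.

Both smaller cells are therefore matched. The final claim also follows, because a remnant of at most $\rho$ ramp observations respects (2.1). ∎

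**An event that forces a false split.** Fix a plateau of generation at least $G/2$, and translate it to $[0,\ell]$. Use (S.2) with $N=\ell$, so that $x^2\asymp a$. Put $f(k)=W(k)+\beta_Jk$. For $t\in h\mathbb Z\cap[\ell/4,\ell/2]$, let $K=[t+h,\ell]$, and consider the inequality
$$f(k)\le f(t)-\sqrt h-C_3|k-t|/\sqrt\ell.\tag{S.17}$$
Let $\mathcal L_t$ be the event that it holds on $[0,t-h]$, and $\mathcal R_t$ the event that it holds on $K$. For a large constant $C_4$, put
$$\mathcal D_t=\Big\{\inf_KD_KW<-y_K-C_4\sqrt h\Big\}.$$

On $\mathcal A$, the increments of $S$ and $f$ within $\rho$ of the plateau agree up to $o(\sqrt h)$. On $\mathcal A\cap\mathcal L_t\cap\mathcal R_t$, inequality (S.15) therefore forces
$$|s-t|<h,\qquad f(s)\ge f(t)-\sqrt h\ge f(t+h).$$
The chord of $f$ over $K$ has slope $O(1/\sqrt h)$, by Lemma S.1(i). Hence the chord over the null segment $I=(s,e]$ of Lemma S.4 lies at most $C\sqrt h$ below it.

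If $\mathcal D_t$ also holds, then
$$T_I\ge y_K+(C_4-C)\sqrt h.$$
Here the minimizing point in $\mathcal D_t$ is admissible after rounding, by the modulus of continuity. On the other hand, Lemmas S.1(ii) and S.2(ii) give $\mathrm{crit}_I\le y_K+C\sqrt h$. So $I$ is split when $C_4$ is large.

Thus a false split occurs on $\mathcal A\cap E_J$, where
$$E_J=\bigcup_t(\mathcal L_t\cap\mathcal R_t\cap\mathcal D_t).$$
The union has order $x^2$ terms. They are disjoint, since two of them would give both $f(t)<f(t')$ and $f(t')<f(t)$. Moreover, $\mathcal L_t$ is independent of $\mathcal R_t\cap\mathcal D_t$.

**Probability of $\mathcal L_t$.** With probability at least $c$, we have $W(t-h)-W(t)\le-3\sqrt h$. It then suffices that the subsequent backward increments stay below a line with intercept $\sqrt h$ and slope $\beta_J-C_3/\sqrt\ell$. In case (b) this slope is at least $c/\sqrt h$. By (S.1),
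$$\mathbb P(\mathcal L_t)\ge c/x\quad\text{in case (a)},\qquad\mathbb P(\mathcal L_t)\ge c\quad\text{in case (b)}.\tag{S.18}$$

**Probability of $\mathcal R_t\cap\mathcal D_t$.** We claim that in both cases
$$\mathbb P(\mathcal R_t\cap\mathcal D_t)\ge cp.\tag{S.19}$$
For any fixed $C_5$, the event $f(t+h)-f(t)\le-(C_5+2)\sqrt h$ has probability at least $c$. It is independent of the increments on $K$. We may therefore replace $\mathcal R_t$ by
$$\mathcal R'=\big\{W(k)-W(t+h)\le C_5\sqrt h-(\beta_J+C_3/\sqrt\ell)(k-t-h)\text{ for all }k\in K\big\}.$$
Write $\sigma_K^2=\operatorname{Var}\Xi\asymp\ell$.

*Case (a).* Discard the boundedly many plateaus that contain a break of $\sigma^2(\cdot/n)$. On the others, $K$ is regular. With probability at least $c$, we have $\Xi/\sqrt\ell\in[-2C,-C]$ for a suitably large $C$. By (S.3), it then suffices that
$$\sup\widetilde W<C_5\sqrt h,\qquad\inf\widetilde W<-y,\qquad\text{where }y=y_K+(C_4+1)\sqrt h.$$
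By the reflection principle, this event has probability at least
$$\exp(-2y^2/\sigma_K^2)-2\exp\{-2(y+C_5\sqrt h)^2/\sigma_K^2\}.$$
Since $y\sqrt h\asymp\sigma_K^2$, this is at least $\frac12\mathbb P(\inf\widetilde W<-y)$ for large $C_5$. Symmetry and Lemma S.2(i) give (S.19).

*Case (b).* The variance drops from 2 to 1 at a point of $K$ whose distance from both ends is of order $\ell$. Hence
$$\operatorname{Cov}\{\Xi,D_KW(k)\}=D_Kv(k)\ge c\ell$$
for $k$ at least $\eta_0\ell$ from the ends. Apply Lemma S.2(iii) to $-W$, with the subinterval equal to $K$. The resulting bound is $o(p)$, whereas $\mathbb P(\mathcal D_t)\ge cp$. Therefore
$$\mathbb P\big(\mathcal D_t,\ \Xi<-\vartheta_0|K|/\sqrt h\big)\ge cp.$$

Choose $\vartheta$ small relative to $\vartheta_0$. For such $\Xi$, half of the last term in (S.3) is then at most $-(\beta_J+C_3/\sqrt\ell)(k-t-h)$. Using the other half in the crossing formula for a Brownian bridge gives
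$$\mathbb P(\mathcal R'\mid\Xi)\ge1-\exp\big(-C_5\sqrt h\,|\Xi|/\sigma_K^2\big)\ge c.$$
Given $\Xi$, both $\mathcal R'$ and $\mathcal D_t$ are decreasing in $\widetilde W$, whose covariances are nonnegative. Pitt's inequality proves (S.19).

**Conclusion.** By (S.18) and (S.19), we have $\mathbb P(E_J)\ge cxp$ in case (a) and $\mathbb P(E_J)\ge cx^2p$ in case (b). Here $p=\alpha|J|/n$ and $x^2\asymp\log n$.

The events $E_J$ depend on increments of $W$ over disjoint intervals, so they are independent. The plateaus considered have total length of order $n$. Consequently
$$\mathrm{FWER}(\beta)\ge1-\exp\Big\{-\sum_J\mathbb P(E_J)\Big\}-\mathbb P(\mathcal A^c),$$
where the sum is at least $c\alpha\sqrt{\log n}$ in case (a) and at least $c\alpha\log n$ in case (b). ∎
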